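\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Fbar}{\overline{F}}
\newcommand{\leqst}{\leq_{st}}
\newcommand{\geqst}{\geq_{st}}
\newcommand{\maj}{\overset{m}{\succeq}}
\newcommand{\wmaj}{\overset{w}{\succeq}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Sharp Majorization Criteria for $(n-k)$-out-of-$n$ Systems\\ with Completely Monotone Archimedean Dependence}
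\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider systems whose component lifetimes are joined by an Archimedean copula, with marginals in a smooth one-parameter transformation model. Arab, Hadjikyriakou and Oliveira gave a sufficient condition for majorization of the parameters to order parallel systems stochastically, and showed that it does not suffice for other order statistics. We find the exact condition for $X_{n-k:n}$, for every $1\le k\le n-1$, when the generator is completely monotone and the parameter sweeps out all marginal probabilities in $(0,1)$. The condition involves two components and the $k$-th derivative of the generator, and is free of $n$. Under the same assumptions we characterise the reversed ordering, and show that for $1\le k\le n-2$ an ordering valid for all parameters forces the two copulas to coincide.

For $k\ge1$ the criterion yields sharp constants. With proportional hazards or proportional odds and a Clayton copula of parameter $\gamma>0$, the lifetime increases under majorization of the $p$-th powers of the parameters, $p>0$, if and only if $p\ge 1+k\gamma$. With proportional odds and an Ali--Mikhail--Haq copula of parameter $\gamma\in(0,1)$, it increases under ordinary majorization if and only if $\gamma\le 2^{-k}$.
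\end{abstract}

\section{Introduction}

A basic question in reliability is whether a system benefits from having unequal components. For a system that stops at the $(n-k)$-th failure among $n$ components, which we call an $(n-k)$-out-of-$n$ system, the lifetime is the order statistic $X_{n-k:n}$. The case $k=0$ is the parallel system and $k=n-1$ is the series system. Heterogeneity is usually measured by majorization of the parameter vectors \citep{MOA2011}, and lifetimes are compared in the usual stochastic order \citep{SS2007}.

For independent components with proportional hazard rates (PHR), \citet{PP1971} proved that more heterogeneous parameters give a stochastically larger lifetime, for every $k$. A version for certain dependent scale models is due to \citet{Hu1995}. Under Archimedean dependence most results concern the extremes. Parallel systems in the PHR model were compared by \citet{LF2015}, and series and parallel systems with proportional odds by \citet{PKP2021}. \citet{Torrado2026} treats extremes with general marginals, and also coherent systems whose distortion function is assumed to be Schur-concave or Schur-convex. Sufficient conditions for the second smallest or second largest lifetime appear in \citet{FLL2016}, \citet{LFL2016}, \citet{DK2021} and \citet{Lv2024}. For general ranks, \citet{RA2014} give distribution formulas and comparison conditions under Archimedean copulas, and \citet{YLL2023} study the allocation of active redundancies.

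Our starting point is \citet{AHO2026}, where the marginals are arbitrary transformations of a baseline. Their Theorem~3.3 orders parallel systems under majorization when a certain function $V$ is increasing and the two generators satisfy a super-additivity relation. Their Theorem~3.8 is a counterpart for series systems. For the remaining ranks they obtain only coordinatewise comparisons under a common copula (Theorem~3.16). Their Example~3.17, a 2-out-of-3 system with exponential components and a Clayton copula, shows that majorization may fail to order the lifetimes.

In this paper we determine when majorization does order these systems. Theorem~\ref{thm:main} gives a two-component condition $(\mathrm{C}_k)$ which replaces the monotonicity of $V$ for $k\ge1$. It is sufficient when $(-1)^{k+1}\psi^{(k+1)}$ is log-convex, where $\psi$ is the generator, and so for all completely monotone generators. It is necessary when the model has full range, meaning that the parameter sweeps out all marginal probabilities in $(0,1)$. Theorem~\ref{thm:reverse} treats the reversed ordering. Theorem~\ref{thm:two} shows that, in a model with full range, the super-additivity relation must be replaced by equality of the copulas when $1\le k\le n-2$. In Section~\ref{sec:models} we solve $(\mathrm{C}_k)$ in the standard models. In the PHR model, for each $k\ge1$, the conclusion of Pledger and Proschan fails for every copula with completely monotone generator other than independence. For the Clayton copula it is restored by raising the parameters to the power $1+k\gamma$, and by no smaller positive power. For proportional odds we find the exact positive parameters of the Ali--Mikhail--Haq (AMH) and Frank copulas for which ordinary majorization is enough.

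\section{Notation and preliminary results}

Throughout, $n\ge2$, and monotonicity is meant in the wide sense. We write $\Fbar=1-F$, and $X\leqst Y$ if $\PP(X>x)\le\PP(Y>x)$ for all $x$. Log-convex functions are understood to be strictly positive.

\subsection{Archimedean copulas}

\begin{definition}\label{def:gen}
In this paper a \emph{generator} is a continuous function $\psi:[0,\infty)\to(0,1]$, with $\psi(0)=1$ and $\psi(\infty)=0$, which is $n$ times continuously differentiable on $(0,\infty)$ and satisfies
\[
f_j:=(-1)^j\psi^{(j)}\ge0,\qquad j=0,\dots,n.
\]
We put $\phi=\psi^{-1}$ and $C_\psi(u_1,\dots,u_n)=\psi(\phi(u_1)+\dots+\phi(u_n))$, and use the same symbol for the bivariate margin.
\end{definition}

The function $C_\psi$ is a copula \citep{MN2009}. For $j\le n-1$, the function $f_j$ decreases to $0$. It is also strictly positive, since otherwise $\psi$ would be a polynomial on a half-line and hence vanish there.

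We use two facts about log-convexity. If $g$ is log-convex, then $g(t+v)/g(t)$ is increasing in $t$ for each $v\ge0$. By H\"older's inequality, an integral of log-convex functions against a nonzero measure is log-convex whenever it is finite. In particular, if $\psi$ is completely monotone, Bernstein's theorem gives $f_j(t)=\mathbb{E}(W^je^{-tW})$ for a positive random variable $W$, so every $f_j$ is log-convex. Table~\ref{tab:gen} lists the completely monotone generators used below.

\begin{table}[h!]
\centering
\caption{Completely monotone generators. Independence corresponds to $\psi(t)=e^{-t}$.}
\label{tab:gen}
\medskip
\begin{tabular}{lll}
\hline
Copula & $\psi(t)$ & Parameter\\
\hline
Clayton & $(1+t)^{-1/\gamma}$ & $\gamma>0$\\[3pt]
Frank & $-\gamma^{-1}\log\bigl(1-(1-e^{-\gamma})e^{-t}\bigr)$ & $\gamma>0$\\[3pt]
Gumbel & $\exp(-t^{1/\gamma})$ & $\gamma>1$\\[3pt]
AMH & $(1-\gamma)/(e^t-\gamma)$ & $0<\gamma<1$\\
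\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:lc}
If $f_m$ is log-convex for some $m\le n$, then for every $j\le m$ the function $f_j$ is log-convex and $f_j/f_m$ is increasing.
\end{lemma}
\begin{proof}
We have $f_{m-1}(t)=\int_0^\infty f_m(t+v)\,dv$. By the two facts above, $f_{m-1}$ is log-convex and $f_{m-1}/f_m$ is increasing. Now iterate.
\end{proof}

\subsection{Majorization and Schur-convexity}

\begin{definition}
Let $\alpha_{1:n}\le\dots\le\alpha_{n:n}$ be the ordered coordinates of $\balpha\in\mathbb{R}^n$. We write $\balpha\wmaj\bbeta$ if $\sum_{i\le\ell}\alpha_{i:n}\le\sum_{i\le\ell}\beta_{i:n}$ for $\ell=1,\dots,n$, and $\balpha\maj\bbeta$ if moreover equality holds for $\ell=n$. A function $h$ is Schur-concave if $\balpha\maj\bbeta$ implies $h(\balpha)\le h(\bbeta)$, and Schur-convex if $-h$ is Schur-concave.
\end{definition}

\begin{theorem}[\citealp{MOA2011}, Theorems 3.A.4 and 3.A.8]\label{thm:schur}
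Let $A$ be an open interval and let $h:A^n\to\mathbb{R}$ be symmetric and continuously differentiable. Then $h$ is Schur-concave if and only if $\partial h/\partial\alpha_1\ge\partial h/\partial\alpha_2$ whenever $\alpha_1<\alpha_2$. If $h$ is Schur-concave and increasing, then $\balpha\wmaj\bbeta$ implies $h(\balpha)\le h(\bbeta)$.
\end{theorem}

\section{Stochastic dominance for $(n-k)$-out-of-$n$ systems}\label{sec:general}

We adopt the framework of \citet{AHO2026}. Let $F$ be a baseline distribution function, $A$ an open interval, and $T(\alpha,F)$, $\alpha\in A$, a family of distribution functions. Given $\balpha\in A^n$, the lifetimes $X_1,\dots,X_n$ have marginals $T(\alpha_i,F)$ and copula $C_\psi$. Their order statistics are denoted by $X_{i:n}(\balpha)$.

We assume that, for each $x$, the function $u(\alpha)=T(\alpha,F)(x)$ is either constant, or continuously differentiable with values in $(0,1)$. Let $D$ be the set of $x$ for which $u$ is not constant, and assume $D\neq\emptyset$. Only these points matter when two systems with the same copula are compared. We say that $T$ has \emph{full range} if $u(A)=(0,1)$ for every $x\in D$. No monotonicity of $u$ is assumed. For $x\in D$, which we suppress from the notation, put
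\[
\tau(\alpha)=\phi(u(\alpha)),\qquad V(\alpha)=\tau'(\alpha)=-\frac{u'(\alpha)}{f_1(\tau(\alpha))}.
\]
This is the function $V$ of \citet[Theorem~3.3]{AHO2026}. If $(U_1,\dots,U_n)$ has distribution $C_\psi$, then for $0\le k\le n-1$,
\begin{equation}\label{eq:h}
h_k(\balpha):=\PP\bigl(X_{n-k:n}(\balpha)\le x\bigr)=\PP\bigl(\#\{i:U_i>u(\alpha_i)\}\le k\bigr).
\end{equation}
The function $h_k$ is symmetric. It is continuously differentiable because, by inclusion-exclusion, it is a linear combination of terms $\psi(\sum_{i\in I}\tau(\alpha_i))$. The right-hand side of \eqref{eq:h} is also a continuous increasing function of the marginal probabilities on $[0,1]^n$.

\subsection{Reduction to two components}

For a continuous function $g\ge0$ on $(0,\infty)$, set
\[
I_g(s,t)=\int_s^{s+t}g(v)\,dv,\qquad s,t>0.
\]
We first separate the contribution of two components from that of the others, as in the classical argument for independent samples. The result reorganises the derivative formula of \citet[Proposition~3.14]{AHO2026}, whose use of iterated differences we follow.

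Write $t_i=\tau(\alpha_i)$ and $N=\{3,\dots,n\}$. For $0\le j\le n-2$, define a finite nonzero measure $\mu_j$ on $[0,\sum_{i\in N}t_i]$ by
\[
\int\varphi\,d\mu_j=\sum_{\substack{J\subseteq N\\|J|=j}}\ \int_{\prod_{i\in J}[0,t_i]}\varphi\Bigl(\sum_{i\in N\setminus J}t_i+\sum_{i\in J}v_i\Bigr)\prod_{i\in J}dv_i.
\]
Thus $\mu_0$ is the unit mass at $\sum_{i\in N}t_i$. Put $\mu_{-1}=\mu_{n-1}=0$.

\begin{proposition}\label{prop:der}
For $0\le k\le n-1$,
\begin{equation}\label{eq:der}
-\frac{\partial h_k}{\partial\alpha_1}=V(\alpha_1)\bigl(I_g(t_1,t_2)+B\bigr),\qquad
-\frac{\partial h_k}{\partial\alpha_2}=V(\alpha_2)\bigl(I_g(t_2,t_1)+B\bigr),
\end{equation}
where
\begin{equation}\label{eq:gB}
g(s)=\int f_{k+1}(s+v)\,\mu_{k-1}(dv)\ge0,\qquad B=\int f_{k+1}(t_1+t_2+v)\,\mu_k(dv)\ge0.
\end{equation}
\end{proposition}
\begin{proof}
The variables $Z_i=\phi(U_i)$ satisfy $\PP(Z_1>s_1,\dots,Z_n>s_n)=\psi(s_1+\dots+s_n)$ for $s_i\ge0$, and $h_k$ is the probability that $Z_i\le t_i$ for at most $k$ indices. Let $M=\#\{i\in N:Z_i\le t_i\}$. For $s_1,s_2\ge0$ with $s=s_1+s_2>0$, inclusion-exclusion gives
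\begin{align*}
\PP(Z_1>s_1,Z_2>s_2,M=j)&=\sum_{\substack{J\subseteq N\\|J|=j}}\sum_{L\subseteq J}(-1)^{|L|}\psi\Bigl(s+\sum_{i\in N\setminus J}t_i+\sum_{i\in L}t_i\Bigr)\\
&=\int f_j(s+v)\,\mu_j(dv)=:\Psi_j(s).
\end{align*}
The second equality is the fundamental theorem of calculus, applied once for each $i\in J$.

The event defining $h_k$ occurs in three disjoint ways: $M\le k-2$; or $M=k-1$ and at least one of $Z_1>t_1$, $Z_2>t_2$ holds; or $M=k$ and both hold. Hence
\[
h_k=\PP(M\le k-2)+\Psi_{k-1}(t_1)+\Psi_{k-1}(t_2)-\Psi_{k-1}(t_1+t_2)+\Psi_k(t_1+t_2).
\]
Since $\Psi_{k-1}''=g$ and $-\Psi_k'(t_1+t_2)=B$, differentiation gives \eqref{eq:der}.
\end{proof}

Several necessity arguments rest on the following observation.

\begin{lemma}\label{lem:limit}
Let $T$ have full range, fix $x\in D$, and write $u_i=u(\alpha_i)$. The functions
\[
C_\psi(u_1,u_2)\quad(\text{if }k\le n-2),\qquad u_1+u_2-C_\psi(u_1,u_2)\quad(\text{if }k\ge1)
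\]
of $(\alpha_1,\alpha_2)$ are pointwise limits of $h_k$ along sequences of values of $(\alpha_3,\dots,\alpha_n)$ that do not depend on $\alpha_1$, $\alpha_2$ or $\psi$. In particular, they inherit Schur-concavity or Schur-convexity from $h_k$.
\end{lemma}
\begin{proof}
In \eqref{eq:h}, let $k$ (respectively $k-1$) of the numbers $u_3,\dots,u_n$ tend to $0$ and let the others tend to $1$.
\end{proof}

Formula \eqref{eq:der} suggests the following definition. For a continuous $g>0$ and a fixed $x\in D$, we say that $\mathrm{P}(g)$ holds if
\begin{equation}\label{eq:P}
V(\alpha)\,I_g(\tau(\alpha),\tau(\beta))\le V(\beta)\,I_g(\tau(\beta),\tau(\alpha))\qquad\text{for all }\alpha<\beta\text{ in }A.
\end{equation}
We say that $\mathrm{P}^*(g)$ holds if the opposite inequality holds for all $\alpha<\beta$. Both properties are governed by the ratio
\begin{equation}\label{eq:rho}
\rho_g(s,t)=\frac{I_g(t,s)}{I_g(s,t)}=1+\frac{\int_t^sg(v)\,dv}{\int_s^{s+t}g(v)\,dv}>1,\qquad s>t>0.
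\end{equation}

\begin{lemma}\label{lem:ratio}
Let $g,\tilde g$ be positive and continuous on $(0,\infty)$.
\begin{enumerate}
\item If $\tilde g/g$ is increasing, then $\rho_{\tilde g}\le\rho_g$. The inequality is strict if $\tilde g/g$ is strictly increasing.
\item If $\mathrm{P}(g)$ holds, then $V$ is increasing, and $\mathrm{P}(\tilde g)$ holds whenever $\tilde g/g$ is increasing.
\item If $\mathrm{P}^*(g)$ holds, then $\mathrm{P}^*(\tilde g)$ holds whenever $\tilde g/g$ is decreasing.
\item Let $\kappa>0$ satisfy $\rho_g(s,t)\le\kappa(t)/\kappa(s)$ for all $s>t>0$. If $\kappa(\tau)V$ is increasing on $A$, then $\mathrm{P}(g)$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
With $c=\tilde g(s)/g(s)$ we have $\tilde g\le cg$ on $(t,s)$ and $\tilde g\ge cg$ on $(s,s+t)$, strictly in the strict case. Assertion 1 follows from \eqref{eq:rho}.

Call a pair $\alpha<\beta$ \emph{regular} if $V$ has no zero in $[\alpha,\beta]$. For such a pair, let $s>t$ be the two numbers $\tau(\alpha),\tau(\beta)$. If $V<0$ on $[\alpha,\beta]$, then $s=\tau(\alpha)$ and we put $r=V(\alpha)/V(\beta)$. If $V>0$, then $s=\tau(\beta)$ and we put $r=V(\beta)/V(\alpha)$. In both cases the inequality in \eqref{eq:P} is equivalent to $r\ge\rho_g(s,t)$, and its opposite to $r\le\rho_g(s,t)$. Likewise, for any $\kappa>0$,
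\[
\kappa(\tau(\alpha))V(\alpha)\le\kappa(\tau(\beta))V(\beta)\iff r\ge\kappa(t)/\kappa(s).
\]
In particular, $V(\alpha)\le V(\beta)$ is equivalent to $r\ge1$. Together with assertion 1, this proves all the inequalities required in assertions 2--4 for regular pairs.

Under the hypothesis of assertion 2 or 4, the function $\operatorname{sgn}V$ is increasing. A pair that is not regular then has $V(\alpha)\le0\le V(\beta)$, and the required inequalities are trivial. Under the hypothesis of assertion 3, $\operatorname{sgn}V$ is decreasing, so such a pair has $V(\alpha)\ge0\ge V(\beta)$, and the required inequality is again trivial.
\end{proof}

\subsection{Systems that gain from heterogeneity}

We now characterise the implication
\begin{equation}\label{eq:gain}
\balpha\maj\bbeta\ \Longrightarrow\ X_{n-k:n}(\balpha)\geqst X_{n-k:n}(\bbeta),\qquad\balpha,\bbeta\in A^n.
\end{equation}
It says that $h_k$ is Schur-concave for every $x\in D$. For $k\ge1$, consider the condition that, for all $x\in D$ and all $\alpha<\beta$ in $A$,
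\begin{equation}\label{eq:Ck}
V(\alpha)\bigl[f_k(\tau(\alpha))-f_k(\tau(\alpha)+\tau(\beta))\bigr]\le V(\beta)\bigl[f_k(\tau(\beta))-f_k(\tau(\alpha)+\tau(\beta))\bigr].\tag{$\mathrm{C}_k$}
\end{equation}
When $f_{k+1}>0$, this is $\mathrm{P}(f_{k+1})$ for every $x\in D$. Note that $n$ does not appear in it.

\begin{theorem}\label{thm:main}
Let $1\le k\le n-1$.
\begin{enumerate}
\item If $f_{k+1}$ is log-convex and \eqref{eq:Ck} holds, then $\balpha\maj\bbeta$ implies
\[
X_{n-j:n}(\balpha)\geqst X_{n-j:n}(\bbeta),\qquad j=0,1,\dots,k.
\]
If in addition $T$ is increasing in its first argument, $\balpha\wmaj\bbeta$ is enough.
\item If $T$ has full range and \eqref{eq:gain} holds, then \eqref{eq:Ck} holds.
\end{enumerate}
In particular, if $\psi$ is completely monotone and $T$ has full range, then \eqref{eq:gain} is equivalent to \eqref{eq:Ck}.
\end{theorem}
\begin{proof}
1. Fix $x\in D$ and $\balpha$ with $\alpha_1<\alpha_2$. By Lemma~\ref{lem:ratio}(2), $V$ is increasing. Let $0\le j\le k$, and let $g$ and $B$ be given by \eqref{eq:gB} with $j$ in place of $k$. We claim that
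\begin{equation}\label{eq:claim}
V(\alpha_1)I_g(t_1,t_2)\le V(\alpha_2)I_g(t_2,t_1).
\end{equation}
For $j=0$ this holds because $g=0$. For $j\ge1$ we have $g>0$, and Lemma~\ref{lem:lc} shows that both factors in
\[
\frac{g(s)}{f_{k+1}(s)}=\frac{f_{j+1}(s)}{f_{k+1}(s)}\int\frac{f_{j+1}(s+v)}{f_{j+1}(s)}\,\mu_{j-1}(dv)
\]
are increasing in $s$. By Lemma~\ref{lem:ratio}(2), $\mathrm{P}(f_{k+1})$ implies $\mathrm{P}(g)$, which gives \eqref{eq:claim}.

Adding $V(\alpha_1)B\le V(\alpha_2)B$ to \eqref{eq:claim} and using \eqref{eq:der}, we obtain $\partial h_j/\partial\alpha_1\ge\partial h_j/\partial\alpha_2$. So $h_j$ is Schur-concave by Theorem~\ref{thm:schur}. If $T$ is increasing, then so is $h_j$, by \eqref{eq:h}, and the last part of that theorem applies.

2. Fix $x\in D$ and $\alpha_1<\alpha_2$. By full range, for each $\varepsilon>0$ we may choose the other parameters so that $t_3=\dots=t_n=\varepsilon$. Then $\mu_j$ has mass $\binom{n-2}{j}\varepsilon^j$ and is carried by $[0,(n-2)\varepsilon]$. Put $c_\varepsilon=\binom{n-2}{k-1}\varepsilon^{k-1}>0$. As $\varepsilon\to0$, we have $g/c_\varepsilon\to f_{k+1}$ locally uniformly on $(0,\infty)$, and $B/c_\varepsilon\to0$. Schur-concavity of $h_k$ gives
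\[
V(\alpha_1)\bigl(I_g(t_1,t_2)+B\bigr)\le V(\alpha_2)\bigl(I_g(t_2,t_1)+B\bigr).
\]
Dividing by $c_\varepsilon$ and letting $\varepsilon\to0$ yields \eqref{eq:Ck}.
\end{proof}

\begin{remark}\label{rem:indep}
Under independence, $f_k(\tau)=u$ and $V=-u'/u$. For every $k\ge1$, condition \eqref{eq:Ck} then says that $1-u$ is log-convex. The PHR model is the case of equality, so Theorem~\ref{thm:main} contains the theorem of \citet{PP1971}.
\end{remark}

The next result gives sufficient conditions in a single variable.

\begin{corollary}\label{cor:one}
Let $1\le k\le n-1$. Each of the following implies \eqref{eq:Ck}, and hence the conclusions of Theorem~\ref{thm:main}(1).
\begin{enumerate}
\item The function $f_{k+1}$ is log-convex, and $f_{k+1}(\tau)V/\tau$ is increasing on $A$ for every $x\in D$.
\item The copula is Clayton with parameter $\gamma>0$, and $1-u^{1+k\gamma}$ is log-convex on $A$ for every $x\in D$.
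\end{enumerate}
\end{corollary}
\begin{proof}
We apply Lemma~\ref{lem:ratio}(4) to $g=f_{k+1}$. Let $s>t>0$.

1. Being convex and integrable at infinity, $g$ is decreasing. Using this and then log-convexity,
\[
\frac{I_g(t,s)}{s\,g(t)}=\int_0^1\frac{g(t+ys)}{g(t)}\,dy\le\int_0^1\frac{g(t+yt)}{g(t)}\,dy\le\int_0^1\frac{g(s+yt)}{g(s)}\,dy=\frac{I_g(s,t)}{t\,g(s)}.
\]
So we may take $\kappa(t)=g(t)/t$.

2. Here $f_k(t)=K(1+t)^{-q}$, with $K>0$ and $q=k+1/\gamma>1$. Define
\[
\kappa(t)=\frac{(1+t)^{-q-1}}{1-(1+t)^{-q}},\qquad Q(y)=\frac{1-e^{-qy}}{e^y-1},
\]
and put $a=\log(1+s)$, $b=\log(1+t)$, $c=\log(1+s+t)$. Since $e^a-1=s$ and $e^{c-a}-1=t/(1+s)$,
\[
\frac{I_g(s,t)}{\kappa(s)}=K(1+s)\bigl(1-e^{-qa}\bigr)\bigl(1-e^{-q(c-a)}\bigr)=Kst\,Q(a)Q(c-a).
\]
In the same way, $I_g(t,s)/\kappa(t)=Kst\,Q(b)Q(c-b)$. The function $Q$ is log-convex on $(0,\infty)$, because $\sinh(qy)\ge q\sinh y$ for $y>0$ and
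\[
4(\log Q)''(y)=\frac1{\sinh^2(y/2)}-\frac{q^2}{\sinh^2(qy/2)}.
\]
Moreover $a\ge b$ and $a\ge c-b$, so $(a,c-a)\maj(b,c-b)$. Hence $Q(a)Q(c-a)\ge Q(b)Q(c-b)$, which is the inequality $\rho_g(s,t)\le\kappa(t)/\kappa(s)$. Finally, $(1+\tau)^{-q}=u^{1+k\gamma}$, so $\kappa(\tau)V$ is the derivative of the convex function $q^{-1}\log(1-u^{1+k\gamma})$.
\end{proof}

Log-convexity cannot be omitted from the first part of Theorem~\ref{thm:main}.

\begin{example}
Let $n=3$, $k=2$ and $\psi(t)=c\int_t^\infty\log(1+e^{-v})\,dv$, with $c=12/\pi^2$. Then $f_2(t)=c/(e^t+1)$ and $f_3(t)=f_2(t)/(1+e^{-t})$, so $\psi$ is a generator. For $\alpha,x>0$ take $T(\alpha,F)(x)=F(\alpha x)$, where $F(x)=\psi(-\log\tanh x)$. This model has full range and $V=-2x\sinh\tau$. With $s=\tau(\alpha)$ and $t=\tau(\beta)$,
\[
V(\alpha)\bigl[f_2(s)-f_2(s+t)\bigr]=-2cx\,\frac{\sinh(s/2)\sinh(t/2)}{\cosh((s+t)/2)}.
\]
This is symmetric in $s$ and $t$, so $(\mathrm{C}_2)$ holds with equality. Since $f_3/f_2$ is strictly increasing, for $\alpha<\beta$ we get $V(\alpha)/V(\beta)=\rho_{f_3}(s,t)<\rho_{f_2}(s,t)$. Thus $(\mathrm{C}_1)$ fails. By \eqref{eq:der} for two components, $u_1+u_2-C_\psi(u_1,u_2)$ is not Schur-concave in $(\alpha_1,\alpha_2)$. By Lemma~\ref{lem:limit}, \eqref{eq:gain} fails for $X_{1:3}$.
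\end{example}

\subsection{Systems that lose from heterogeneity}

We turn to the opposite implication,
\begin{equation}\label{eq:lose}
\balpha\maj\bbeta\ \Longrightarrow\ X_{n-k:n}(\balpha)\leqst X_{n-k:n}(\bbeta),\qquad\balpha,\bbeta\in A^n.
\end{equation}
Here the criterion is the same for all $k\le n-2$. When $\psi$ is completely monotone, the sufficiency part of assertion 1 below also follows from \citet{PP1971} by conditioning on the frailty $W$.

\begin{theorem}\label{thm:reverse}\leavevmode
\begin{enumerate}
\item If $V$ is decreasing for every $x\in D$, then \eqref{eq:lose} holds for all $0\le k\le n-1$. Conversely, if $T$ has full range and \eqref{eq:lose} holds for some $k\le n-2$, then $V$ is decreasing for every $x\in D$.
\item Let $T$ have full range and let $f_n$ be log-convex. Then \eqref{eq:lose} holds for $k=n-1$ if and only if $\mathrm{P}^*(f_2)$ holds for every $x\in D$.
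\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\alpha_1<\alpha_2$, and write $w_1=I_g(t_1,t_2)+B$ and $w_2=I_g(t_2,t_1)+B$ in \eqref{eq:der}. These numbers are nonnegative, and $w_1-w_2=\int_{t_1}^{t_2}g(v)\,dv$. For Schur-convexity we need $V(\alpha_1)w_1\ge V(\alpha_2)w_2$. This is trivial if $V(\alpha_1)\ge0\ge V(\alpha_2)$. If $V(\alpha_1)\ge V(\alpha_2)>0$, then $t_1<t_2$, so $w_1\ge w_2$. If $0>V(\alpha_1)\ge V(\alpha_2)$, then $t_1>t_2$, so $w_1\le w_2$. The inequality follows in both cases.

For the converse, Lemma~\ref{lem:limit} shows that $\psi(\tau(\alpha_1)+\tau(\alpha_2))$ is Schur-convex. As $\psi$ is strictly decreasing, $\tau(\alpha_1)+\tau(\alpha_2)\le2\tau((\alpha_1+\alpha_2)/2)$. So the continuous function $\tau$ is concave.

2. By \eqref{eq:der} for two components, $\mathrm{P}^*(f_2)$ is equivalent to Schur-convexity of $u_1+u_2-C_\psi(u_1,u_2)$ in $(\alpha_1,\alpha_2)$. It is therefore necessary, by Lemma~\ref{lem:limit}.

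For sufficiency, note that $B=0$ when $k=n-1$. By Lemma~\ref{lem:ratio}(3) it is enough to prove that $g/f_2$ is decreasing. For $2\le m\le n$, let $g_m(s)$ be the integral of $f_n(s+v_3+\dots+v_n)$ over $v_i\in[0,\infty)$ for $3\le i\le m$ and $v_i\in[0,t_i]$ for $i>m$. Then $g_2=g$, $g_n=f_2$, and every $g_m$ is log-convex. For $m\ge3$ the ratio
\[
\frac{g_{m-1}(s)}{g_m(s)}=1-\frac{g_m(s+t_m)}{g_m(s)}
\]
is positive and decreasing. The product of these ratios is $g/f_2$.
\end{proof}

\subsection{Systems with different copulas}

Now let $X_1,\dots,X_n$ have copula $C_{\psi_1}$ and $Y_1,\dots,Y_n$ have copula $C_{\psi_2}$, with marginals from the same model. Consider
\begin{equation}\label{eq:two}
\balpha\maj\bbeta\ \Longrightarrow\ X_{n-k:n}(\balpha)\geqst Y_{n-k:n}(\bbeta),\qquad\balpha,\bbeta\in A^n.
\end{equation}
\citet[Theorem~3.3]{AHO2026} prove this for $k=0$ when $\phi_2\circ\psi_1$ is super-additive and the function $V$ associated with $\psi_2$ is increasing.

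\begin{theorem}\label{thm:two}
Let $T$ have full range.
\begin{enumerate}
\item If \eqref{eq:two} holds for $k=0$, then $\phi_2\circ\psi_1$ is super-additive. If moreover $\psi_1=\psi_2$, then $V$ is increasing for every $x\in D$.
\item Let $1\le k\le n-2$. If $X_{n-k:n}(\balpha)\geqst Y_{n-k:n}(\balpha)$ for every $\balpha\in A^n$, then $C_{\psi_1}=C_{\psi_2}$.
\item Let $1\le k\le n-2$ and let $(-1)^{k+1}\psi_2^{(k+1)}$ be log-convex. Then \eqref{eq:two} holds if and only if $C_{\psi_1}=C_{\psi_2}$ and \eqref{eq:Ck} holds for $\psi_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $k\le n-2$ and $X_{n-k:n}(\balpha)\geqst Y_{n-k:n}(\balpha)$ for all $\balpha$. This is the case $\bbeta=\balpha$ of \eqref{eq:two}. The first limit in Lemma~\ref{lem:limit} gives $C_{\psi_1}\le C_{\psi_2}$ on $(0,1)^2$. Evaluating at $(\psi_1(s),\psi_1(t))$ and applying $\phi_2$ gives super-additivity. If \eqref{eq:two} holds with $\psi_1=\psi_2$, the same limit is Schur-concave. Then $\tau$ is midpoint convex, and hence convex. This proves assertion 1.

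If also $k\ge1$, the second limit gives $C_{\psi_1}\ge C_{\psi_2}$ on $(0,1)^2$, so the bivariate copulas agree. An Archimedean copula in $n$ variables is obtained by iterating its bivariate margin, which proves assertion 2. Assertion 3 follows from assertion 2 and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:surv}
If $C_\psi$ is the survival copula of the lifetimes, put $u(\alpha)=1-T(\alpha,F)(x)$. The right-hand side of \eqref{eq:h} is then $\PP(X_{k+1:n}(\balpha)>x)$. So all results of this section hold with $T$ replaced by $1-T$, with $X_{n-k:n}$ replaced by $X_{k+1:n}$, and with the stochastic inequalities reversed. For a common copula, Theorem~\ref{thm:reverse}(1) thus extends Theorem~3.8 of \citet{AHO2026} from series systems to all order statistics.
\end{remark}

\section{Sharp comparisons for specific transformation models}\label{sec:models}

In this section $A=(0,\infty)$ and $F$ is not degenerate. Each model below has full range, with $D=\{x:0<F(x)<1\}$, and depends on $\alpha$ and $x$ only through a product $a=c(x)\alpha$ with $c(x)>0$. Our conditions are unaffected by rescaling the parameter, so we regard $u$ and $\tau$ as functions of $a$.

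For $p>0$ write $\balpha^p=(\alpha_1^p,\dots,\alpha_n^p)$, and consider the implication
\begin{equation}\label{eq:power}
\balpha^p\maj\bbeta^p\ \Longrightarrow\ X_{n-k:n}(\balpha)\geqst X_{n-k:n}(\bbeta).
\end{equation}
Let $\psi$ be completely monotone, $1\le k\le n-1$ and $u'>0$. By Theorem~\ref{thm:main}, applied with parameter $\alpha^p$, implication \eqref{eq:power} is equivalent to
\begin{equation}\label{eq:Cp}
a^{1-p}u'(a)\,\frac{f_k(s)-f_k(s+t)}{f_1(s)}\ \ge\ b^{1-p}u'(b)\,\frac{f_k(t)-f_k(s+t)}{f_1(t)},\qquad0<a<b,
\end{equation}
where $s=\tau(a)$ and $t=\tau(b)$. Each of these inequalities is a lower bound for $(b/a)^{p}$. Hence there is a \emph{critical exponent} $p_k\in[0,\infty]$ such that \eqref{eq:power} holds if and only if $p\ge p_k$. It does not depend on $n$ or $F$. By Theorem~\ref{thm:main}(1), $p_1\le p_2\le\cdots$, and for $p\ge p_k$ we may replace $\maj$ by $\wmaj$ in \eqref{eq:power}.

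\subsection{The PHR model}

Here $T(\alpha,F)=1-\Fbar^{\alpha}$, so $u(a)=1-e^{-a}$.

\begin{proposition}\label{prop:phr}
In the PHR model, let $\psi$ be completely monotone and $k\ge1$.
\begin{enumerate}
\item We have $p_k\ge1$, with equality if and only if $C_\psi$ is the independence copula.
\item (Clayton copula, $\gamma>0$) $p_k=1+k\gamma$.
\item (Gumbel copula, $\gamma>1$) $p_k=\infty$.
\item (Frank copula, $\gamma>0$, and AMH copula, $0<\gamma<1$) $1<p_k<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Under independence, Remark~\ref{rem:indep} requires $-a$ to be a convex function of $a^p$, so $p_k=1$. Conversely, suppose that $p_k\le1$, so that \eqref{eq:gain} holds. By Lemma~\ref{lem:limit}, $u(a)+u(b)-C_\psi(u(a),u(b))$ is Schur-concave. Comparing $(a,b)$ with $(a+b-\varepsilon,\varepsilon)$ and letting $\varepsilon\to0$ gives
\[
1-e^{-a-b}\le u(a)+u(b)-C_\psi(u(a),u(b)).
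\]
This says that $C_\psi(u(a),u(b))\le u(a)u(b)$, that is, $\psi(s+t)\le\psi(s)\psi(t)$ for all $s,t>0$. Log-convexity of $\psi$ and $\psi(0)=1$ give the opposite inequality. Hence $\psi$ is exponential.

2. Put $m=1+k\gamma$. We have
\begin{equation}\label{eq:factors}
-\frac{d\log(1-u^m)}{d(a^m)}=\Bigl(\frac{u}{a}\Bigr)^{m-1}\cdot\frac{1-u}{1-u^m}\cdot\frac{u'}{1-u}.
\end{equation}
The first factor is decreasing in $a$, since $u$ is concave and $u(0)=0$. The second is decreasing because $y\mapsto y^m$ is convex. The third equals $1$. So $1-u^m$ is log-convex in $a^m$, and Corollary~\ref{cor:one}(2) gives $p_k\le m$.

For the lower bound, fix $b$ and let $a\to0$ in \eqref{eq:Cp}. Then $u(a)\sim a$, $u'(a)\to1$ and $s\to\infty$. The right-hand side has a positive limit. On the left, for a constant $K>0$,
\[
\frac{f_k(s)-f_k(s+t)}{f_1(s)}\sim\frac{t\,f_{k+1}(s)}{f_1(s)}=Kt(1+s)^{-k}=Kt\,u(a)^{k\gamma}.
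\]
The left-hand side is therefore asymptotic to $Kt\,a^{m-p}$, which forces $p\ge m$.

3. It suffices to treat $k=1$. Fix $a$ and let $b\to\infty$, so that $t=(-\log(1-e^{-b}))^\gamma\sim e^{-\gamma b}$. The left-hand side of \eqref{eq:Cp} is $O(e^{-\gamma b})$. Since $f_1(0+)=\infty$, the right-hand side is asymptotic to $b^{1-p}e^{-b}$. As $\gamma>1$, the inequality fails for every $p$.

4. By Corollary~\ref{cor:one}(1), implication \eqref{eq:power} holds if $a^{1-p}R(a)$ is decreasing, where
\[
R(a)=\frac{f_{k+1}(\tau)}{f_1(\tau)}\cdot\frac{1-u}{\tau}.
\]
So it is enough to show that the continuous function $a(\log R)'(a)$ is bounded on $(0,\infty)$. In both families, $u=\psi(\tau)$ is a power series in $z=e^{-\tau}$ with no constant term, positive coefficients and radius of convergence greater than $1$. Thus $z\mapsto u$ is a smooth diffeomorphism of $[0,1]$. The first factor of $R$ is a smooth positive function of $u\in[0,1]$, and the second is a smooth positive function of $u\in(0,1]$. Hence $a(\log R)'(a)=O(ae^{-a})$ as $a\to\infty$. As $a\to0$, the quantity $a\tau'(a)$ stays bounded while $\tau(a)\to\infty$, so $a(\log R)'(a)\to0$ there as well.
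\end{proof}

\begin{example}
In Example~3.17 of \citet{AHO2026} the components are exponential, $n=3$, $k=1$, and the copula is Clayton with $\gamma=1$. Proposition~\ref{prop:phr} gives
\[
(\alpha_1^2,\alpha_2^2,\alpha_3^2)\wmaj(\beta_1^2,\beta_2^2,\beta_3^2)\ \Longrightarrow\ X_{2:3}(\balpha)\geqst X_{2:3}(\bbeta),
\]
and no smaller positive exponent has this property.
\end{example}

\subsection{The PRHR model}

The proportional reversed hazard rates (PRHR) model is $T(\alpha,F)=F^\alpha$, so $u(a)=e^{-a}$.

\begin{proposition}\label{prop:prhr}
In the PRHR model, let $\psi$ be any generator in the sense of Definition~\ref{def:gen}, and let $0\le k\le n-2$. Then \eqref{eq:lose} holds if and only if $\psi$ is log-concave. In that case it also holds for $k=n-1$.
\end{proposition}
\begin{proof}
The function $\tau(a)=\phi(e^{-a})$ is the inverse of the increasing function $-\log\psi$. It is therefore concave exactly when $\psi$ is log-concave. Apply Theorem~\ref{thm:reverse}(1).
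\end{proof}

\begin{remark}
By Remark~\ref{rem:surv}, for PHR marginals with an Archimedean \emph{survival} copula, the conclusion of Pledger and Proschan holds for all order statistics if and only if $\psi$ is log-concave. Sufficient conditions for the two smallest order statistics are in \citet{FLL2016}. This characterisation conflicts with Proposition~4.4 of \citet{AHO2026}, whose stated direction is incorrect for the Clayton family. Indeed, if $\gamma=1$ and $\Fbar(x)=1/2$, then $\PP(X_{1:2}(\balpha)>x)=1/(2^{\alpha_1}+2^{\alpha_2}-1)$, which equals $1/7$ at $(2,2)$ and $1/9$ at $(1,3)$.
\end{remark}

\subsection{The odds-Marshall-Olkin model}

For a fixed $\theta>0$, the odds-Marshall-Olkin (oMO) model considered in \citet{AHO2026} is
\[
T(\alpha,F)=\frac{\alpha F^\theta}{\alpha F^\theta+\Fbar^{\theta}},
\]
so $u(a)=a/(1+a)$ and $u'=(1-u)^2$. The case $\theta=1$ is the proportional odds model.

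\begin{proposition}\label{prop:omoC}
In the oMO model with a Clayton copula of parameter $\gamma>0$, we have $p_k=1+k\gamma$ for every $k\ge1$.
\end{proposition}
\begin{proof}
Again $u$ is concave, with $u(0)=0$ and $u'(0)=1$. The third factor in \eqref{eq:factors} is now $1-u$, which is decreasing. The rest of the proof of Proposition~\ref{prop:phr}(2) is unchanged.
\end{proof}

Unlike the PHR model, the oMO model tolerates some positive dependence under ordinary majorization. To say how much, let $\mathcal{L}(y)=\coth y-1/y$. Since $\mathcal{L}'(y)=y^{-2}-\sinh^{-2}y>0$, this function increases from $0$ to $1$ on $(0,\infty)$. For $k\ge1$, the equation
\[
(1-e^{-\gamma})\bigl(2^{k-1}+\mathcal{L}(\gamma/2)\bigr)=1
\]
therefore has a unique positive root $\gamma_k^*$. Numerically, $\gamma_1^*\approx1.594$, $\gamma_2^*\approx0.644$ and $\gamma_3^*\approx0.284$.

\begin{proposition}\label{prop:omo}
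In the oMO model, let $1\le k\le n-1$.
\begin{enumerate}
\item (AMH copula, $0<\gamma<1$) Implication \eqref{eq:gain} holds if and only if $\gamma\le2^{-k}$.
\item (Frank copula, $\gamma>0$) Implication \eqref{eq:gain} holds if and only if $\gamma\le\gamma_k^*$.
\item (Clayton copula, $\gamma>0$, and Gumbel copula, $\gamma>1$) Implication \eqref{eq:gain} fails.
\end{enumerate}
\end{proposition}
\begin{proof}
We treat the first two families together, in the variable $z=e^{-\tau}$, which increases from $0$ to $1$ with $a$. Up to positive constant factors,
\begin{equation}\label{eq:LE}
f_k(\tau)\propto S(z)=\sum_{j\ge1}c_jz^j,\qquad -V=\frac{(1-u)^2}{f_1(\tau)}\propto\frac{(1-z)^2}{z}\,E(z),
\end{equation}
where $c_j$ and $E$ are as follows.

For the AMH copula, $1-u=(1-z)/(1-\gamma z)$ and $f_1(\tau)=(1-\gamma)z/(1-\gamma z)^2$. So $c_j=j^k\gamma^{j-1}$ and $E=1$.

For the Frank copula, put $\eta=1-e^{-\gamma}$ and $y=\gamma(1-u)/2$. Then
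\[
f_1(\tau)=\frac{\eta z}{\gamma(1-\eta z)},\qquad e^{2y}=\frac{1-\eta z}{1-\eta},\qquad4\sinh^2y=\frac{\eta^2(1-z)^2}{(1-\eta)(1-\eta z)}.
\]
So $c_j=j^{k-1}\eta^{j-1}$, $E=(y/\sinh y)^2$ and $(\log E)'(z)=\eta\,\mathcal{L}(y)/(1-\eta z)$, where $0<y\le\gamma/2$ for $0\le z<1$.

In both cases $c_1=1$. Put $\lambda=c_2$ and $\delta=(\log E)'(0)$. Thus $(\lambda,\delta)=(2^k\gamma,0)$ for AMH and $(\lambda,\delta)=(2^{k-1}\eta,\eta\mathcal{L}(\gamma/2))$ for Frank. The formulas above give
\begin{equation}\label{eq:bounds}
\frac{c_{j+1}}{c_j}\le\lambda\quad(j\ge1),\qquad(\log E)'(z)\le\frac{\delta}{1-z}\quad(0<z<1).
\end{equation}
Assertions 1 and 2 both amount to the claim that \eqref{eq:Ck} holds if and only if $\lambda+\delta\le1$.

\emph{Necessity.} By \eqref{eq:LE}, condition \eqref{eq:Ck} says that, for $0<w<z<1$,
\[
\frac{(1-w)^2}{w}E(w)\bigl(S(w)-S(wz)\bigr)\ge\frac{(1-z)^2}{z}E(z)\bigl(S(z)-S(wz)\bigr).
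\]
Letting $w\to0$ and dividing by $E(0)(1-z)$, we obtain
\[
1\ge(1-z)\,\frac{E(z)}{E(0)}\,\frac{S(z)}{z}=1+(\lambda+\delta-1)z+O(z^2)\qquad(z\to0).
\]
Hence $\lambda+\delta\le1$.

\emph{Sufficiency.} Suppose that $\lambda+\delta\le1$, so that $\lambda\le1$. With $z=e^{-t}$, let
\[
g(t)=\sum_{j\ge1}j\lambda^{j-1}z^j=\frac{z}{(1-\lambda z)^2}.
\]
Up to a positive constant, $f_{k+1}(t)/g(t)$ equals $\sum_j d_jb_jz^j/\sum_j b_jz^j$, where $b_j=j\lambda^{j-1}$ and $d_j=c_j/\lambda^{j-1}$. The sequence $d_j$ is decreasing by \eqref{eq:bounds}. The derivative of this quotient with respect to $z$ has the sign of
\[
\sum_{i<j}(j-i)(d_j-d_i)b_ib_jz^{i+j-1}\le0.
\]
So $f_{k+1}/g$ is increasing in $t$, and $\rho_{f_{k+1}}\le\rho_g$ by Lemma~\ref{lem:ratio}(1). With $w=e^{-s}$,
\[
I_g(s,t)=\frac{w(1-z)}{(1-\lambda w)(1-\lambda wz)}.
\]
It follows that $\rho_g(s,t)=\kappa(t)/\kappa(s)$, where $\kappa(t)=z/((1-z)(1-\lambda z))$. By Lemma~\ref{lem:ratio}(4), it remains to check that
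\[
-\kappa(\tau)V\propto\frac{(1-z)E(z)}{1-\lambda z}
\]
is decreasing in $z$. By \eqref{eq:bounds}, its logarithmic derivative satisfies
\[
(\log E)'(z)-\frac{1-\lambda}{(1-z)(1-\lambda z)}\le\frac{\delta-(1-\lambda)}{1-z}\le0.
\]
This proves assertions 1 and 2.

The Clayton case of assertion 3 follows from Proposition~\ref{prop:omoC}. For the Gumbel copula it suffices to refute \eqref{eq:Cp} with $k=p=1$. Fix $b$ and let $a\to0$, so that $s\to\infty$. As $f_1(s)=\gamma^{-1}s^{1/\gamma-1}\exp(-s^{1/\gamma})$ and $\gamma>1$, we have $f_1(s+t)/f_1(s)\to1$. The left-hand side of \eqref{eq:Cp} tends to $0$, while the right-hand side tends to $u'(b)>0$.
\end{proof}

\end{document}
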